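# Mode Collapse in Diffusion Sampling with Nearest Neighbour Score Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The nearest neighbour score estimator uses $k$ neighbours and $n$ importance samples from $N$ training points. It has been proposed as a substitute for a network in probability flow ODE integration. We determine what the resulting sampler returns as $N\to\infty$, for Euler and Heun solvers on sufficiently fine grids, in three settings.

On every nearly orthogonal dataset in the unit ball, if $k=N^{o(1)}$ and $n\le N^{1-\delta}$, the output is asymptotically orthogonal to every training point whose squared norm exceeds the minimum by a constant. On orthonormal data with one blank image, the transition is sharp. With $k=n=N^\kappa$, the sampler returns the blank image when $\kappa<8\sqrt2-11$, and a uniformly chosen other point above this value.

On samples from a smooth positive density in fixed dimension $d$, with $k\ge\log^2N$ and $n\to\infty$, the sampler computes the true flow map followed by a mean shift flow. Integrating down to the scale of the neighbours runs that flow for time $n^{-2/d}\log(N/k)/d$.

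## 1. Introduction

A diffusion model generates data by integrating the probability flow ODE (PF-ODE), whose velocity is determined by the score (Song et al., 2021; Karras et al., 2022). For a finite training set, the exact score requires a sum over all $N$ points.

Niedoba et al. (2024) approximate this sum by self-normalized importance sampling, with a proposal built from the $k$ nearest neighbours of the noisy input. They bound the estimator's variance and find that integrating the PF-ODE with it behaves, on CIFAR-10, like drawing from the training set. They suggest that it could therefore replace the teacher in distillation.

We ask how far this conclusion extends. Bounds for a single evaluation do not settle the question. A solver averages out variance and accumulates bias, and an inaccurate evaluation need not change where a trajectory ends. We therefore study the output of the solver directly.

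Our first result holds for every nearly orthogonal dataset. Unless $k$ is polynomially large or $n$ is almost $N$, the sampler can reach only training points of nearly minimal norm. A single image of lower contrast than the rest then receives almost all of the probability. Second, we find the exact boundary of this capture for orthogonal data. Third, we identify the limiting sampler for smooth densities in fixed dimension. For a density with one critical point, it passes from correct sampling to collapse on the mode at $n\asymp(\log(N/k))^{d/2}$. All three results assume exact neighbour search.

## 2. Background

For a dataset $\mathcal D=\{x_i\}\subset\mathbb R^d$ of size $N$, a query $z$ and a noise level $t$, write
$$L_i=e^{-\|z-x_i\|^2/2t^2},\qquad \mu(z,t)=\frac{\sum_iL_ix_i}{\sum_iL_i}.$$
The score is $(\mu-z)/t^2$, and the PF-ODE is $dz/dt=(z-\mu)/t$. It carries the noised data distribution at time $T$ to the uniform distribution on $\mathcal D$. For data in the unit ball, starting from $\mathcal N(0,T^2I)$ instead changes the output law by at most $1/(2T)$ in total variation.

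### 2.1 Nearest Neighbour Score Estimators

Let $\mathcal K$ index the $k$ nearest neighbours of $z$, and let $L_{(k)}$ be the $k$-th largest likelihood. The estimator of Niedoba et al. makes $n$ independent draws from
$$q_i=\frac{\max(L_i,L_{(k)})}{Z_q},\qquad Z_q=\sum_j\max(L_j,L_{(k)}).$$
A draw of $x_i$ has importance weight proportional to $w_i=\min(1,L_i/L_{(k)})$. The estimate $\hat\mu(z,t)$ is the weighted average of the draws. For $k=1$ the proposal is uniform, as in the stable target field (STF) estimator of Xu et al. (2023) when no source image is available.

### 2.2 Samplers

Fix a grid $T=t_0>\dots>t_M=t_{\min}$. Put $h_m=1-t_{m+1}/t_m$ and $h=\max_mh_m$. The Euler sampler is
$$z_{m+1}=z_m+h_m\big(\hat\mu(z_m,t_m)-z_m\big),\tag{1}$$
with fresh draws at every evaluation. Our theorems hold for (1) and for Heun's method, which Niedoba et al. use (Appendix C).

All limits are taken as $N\to\infty$, and the dataset, $k$, $n$ and the grid may depend on $N$. Throughout we assume
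$$n\le N,\qquad h\to0,\qquad t_{\min}\to0,\qquad\log(1/t_{\min})=O(\log N).$$

## 3. Bias of Nearest Neighbour Proposals

Write $\hat\mu=\sum_iW_ix_i$, where $W_i$ is the total normalized weight given to $x_i$. Let $\pi_i=\mathbb EW_i$.

**Lemma 3.1.** *For $i\notin\mathcal K$ we have $\pi_i\le n/N$. On $\mathcal K$, the numbers $\pi_i$ are proportional to $L_i$, and*
$$\frac{L_i}{\sum_jL_j+NL_{(k)}/n}\le\pi_i\le\min\left\{\frac{L_i}{\max_jL_j},\ \frac{nL_i}{NL_{(k)}}\right\}.$$

*Proof.* We have $\pi_i\le nq_i$ and $Z_q\ge NL_{(k)}$, which gives both upper bounds that contain $n$. For $i\in\mathcal K$,
$$\pi_i=\frac{nL_i}{Z_q}\,\mathbb E\frac1{1+S},$$
where $S$ is the sum of the weights $w$ of $n-1$ draws. This proves proportionality, and the remaining upper bound follows from $\pi_j\le1$. For the lower bound, apply Jensen's inequality with $\mathbb ES=(n-1)\sum_jL_j/Z_q$ and use $Z_q\le\sum_jL_j+NL_{(k)}$. ∎

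A neighbour thus has little influence until it is about $N/n$ times as likely as the $k$-th one. The sampler may commit to a training point much later than the exact flow does.

## 4. Sampler Performance

### 4.1 Nearly Orthogonal Data

Let $x_0$ be a training point of least norm. Given $\gamma\in(0,1]$, call $x_i$ *bright* if $\|x_i\|^2\ge\|x_0\|^2+\gamma$. In this subsection $d$ may depend on $N$, the sampler starts at $z_0\sim\mathcal N(0,T^2I)$ with $T\ge1$, and $t_{\min}^2(d+\log N)\to0$.

**Theorem 4.1.** *Fix $\gamma,\delta\in(0,1]$. Suppose that $\mathcal D$ lies in the unit ball, that $\max_{i\ne j}|\langle x_i,x_j\rangle|\to0$, and that*
$$n\,k^{4/\gamma^2}\le N^{1-\delta}.$$
*Then $\max_{x_i\text{ bright}}|\langle z_M,x_i\rangle|\to0$ in probability. If also $k\ge2$ and every point except $x_0$ is bright, then $\|z_M-x_0\|\to0$ in probability.*

*Proof.* See Appendix A.1. ∎

The hypothesis on the data holds for independent uniformly random directions in dimension $d\gg\log N$, with arbitrary lengths at most one. In the second case of the theorem, the exact flow returns $x_0$ with probability at most $1/N+1/(2T)$, while the sampler does so with probability tending to one. Refining the grid does not help.

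For orthogonal data we can locate the transition exactly.

**Theorem 4.2.** *Let $x_1,\dots,x_{N-1}$ be orthonormal, and let $x_0$ be orthogonal to them with $\|x_0\|^2=1-\gamma$. Suppose $k=N^{\kappa+o(1)}\ge2$ and $n=N^{\nu+o(1)}$ with $\kappa,\nu\in[0,1)$, and $h\le(\log N)^{-4}$.*

1. *If $4(1-\sqrt{1-\kappa})<\gamma(1-\nu)$, then $\|z_M-x_0\|\to0$ in probability.*
2. *If $4(1-\sqrt{1-\kappa})>\gamma(1-\nu)$, then $\|z_M-x_I\|\to0$ in probability, where $I=\arg\max_{i\ge1}\langle z_0,x_i\rangle$ is uniform on $\{1,\dots,N-1\}$.*

*Proof.* See Appendix A.2. ∎

For a blank image ($\gamma=1$), the threshold is $\kappa=7/16$ when $n=N^{o(1)}$, and $\kappa=8\sqrt2-11\approx0.314$ when $k=n$.

The formula has a simple interpretation. If the sampler has not yet committed, $x_0$ becomes the nearest neighbour at $1/t\approx2\sqrt{2\log N}/\gamma$. At that moment the first and $k$-th likelihoods differ by a factor of about $N^{4(1-\sqrt{1-\kappa})/\gamma}$. The outcome depends on whether this exceeds $N/n$.

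### 4.2 Smooth Densities

Now fix $d$ and $T$. Let $p$ be a positive $C^2$ density on $\mathbb R^d$ that vanishes at infinity and has a finite second moment. Draw $\mathcal D$ i.i.d. from $p$, and independently draw $z_0\sim p*\mathcal N(0,T^2I)$. Let $X\sim p$ be the endpoint of the exact PF-ODE of $p$ started at $z_0$.

Let $\Phi_s$ be the flow of the vector field
$$v=c_d\,p^{-2/d}\,\nabla\log p,\qquad c_d=\frac{\Gamma(1+2/d)}{d\,\omega_d^{2/d}},$$
where $\omega_d$ is the volume of the unit ball.

**Theorem 4.3.** *Suppose $n\to\infty$ and $k\ge\log^2N$. Put*
$$t_*=\max\{t_{\min},(k/N)^{1/d}\},\qquad\Lambda=n^{-2/d}\log(1/t_*).$$

1. *If $\Lambda\to\lambda<\infty$, then $z_M\to\Phi_\lambda(X)$ in probability.*
2. *If $\Lambda\to\infty$, $h\Lambda\to0$, and $p$ has a unique critical point $x^\star$, then $z_M\to x^\star$ in probability.*

*Both statements also hold for the uniform proposal $k=1$, with $t_*=t_{\min}$.*

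*Proof.* See Appendix B. ∎

The flow strictly increases $p$ away from critical points, so $\Phi_\lambda(X)$ has law $p$ only when $\lambda=0$. If integration continues down to $(k/N)^{1/d}$, the critical sample size is $n\asymp(\log(N/k))^{d/2}$. Enlarging the training set increases $\Lambda$, and so worsens the distortion. Stopping at $t_{\min}=1/n$ removes it in the limit.

With neighbours, $\Lambda$ saturates as $t_{\min}$ decreases. With a uniform proposal it keeps growing. This agrees qualitatively with the deterioration of STF at low noise that Niedoba et al. report.

## 5. Related Work

**Retrieval-Based Estimation.** Mussmann et al. (2017) estimate partition functions and expectations from the top $k$ terms and a uniform sample. Zharkov et al. (2026) give an $\Omega(\sqrt N/\varepsilon)$ retrieval bound for attention with one unaugmented index. Scarvelis et al. (2023) use neighbours to accelerate smoothed closed-form diffusion, and Shang et al. (2026) bound the error of top-$k$ truncation. These estimation bounds, like those of Niedoba et al. and the importance sampling bounds of Chatterjee and Diaconis (2018), concern one evaluation. We know of no earlier limit theorem for the sampler studied here. Theorem 4.2 shows that its threshold on a given dataset can lie well below $\sqrt N$.

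**Memorization and Hubness.** Treating the likelihoods as a random energy model (Derrida, 1981) follows Biroli et al. (2024), who locate the time at which the exact empirical diffusion commits to a training point. Radovanović et al. (2010) showed that points near the centre of high-dimensional data are nearest neighbours disproportionately often. Theorem 4.1 shows that delayed commitment can give such points all of the sampler's mass.

**Mean Shift.** Mean shift is due to Fukunaga and Hostetler (1975), and a drift proportional to $p^{-2/d}\nabla\log p$ is known from nearest neighbour graphs (Ting et al., 2010). Chen et al. (2024) relate the exact denoiser to mean shift with a shrinking bandwidth. Theorem 4.3 shows that the estimator's bandwidth stalls near $n^{-1/d}$, and determines for how long.

## 6. Conclusions

PF-ODE integration with the nearest neighbour estimator does not reproduce the training set in general. It can collapse onto the point of least norm in high dimension, and onto the mode in fixed dimension. The values Niedoba et al. report for CIFAR-10 ($k=2048$, $n=256$) satisfy $nk>N$, outside our failure regimes. Our results do not contradict their experiments, but they limit how the method scales.

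The theorems are asymptotic and concern this proposal, rather than every use of neighbours. We do not claim that the exponent $4/\gamma^2$ in Theorem 4.1 is optimal.

# Appendices

## A. Proofs for Nearly Orthogonal Data

Put $A=\sqrt{2\log N}$, $\tau_m=1/t_m$ and $\Delta_m=\tau_{m+1}-\tau_m=h_m\tau_{m+1}$. Write $z_0=Tg$ with $g$ standard Gaussian. Multiplying (1) by $\tau_{m+1}$ and summing gives
$$\tau_mz_m=g+\sum_ia_i(m)x_i,\qquad a_i(m)=\sum_{l<m}\Delta_lW_i(l).\tag{2}$$
In particular, $a_i\ge0$ and $\sum_ia_i(m)\le\tau_m$.

Let $\xi_i=\langle g,x_i\rangle$ and $\eta=\max_{i\ne j}|\langle x_i,x_j\rangle|$. Up to a term independent of $i$, the log-likelihood $\log L_i$ equals
$$\ell_i=\tau\big(\xi_i+a_i\|x_i\|^2\big)-\tfrac12\tau^2\|x_i\|^2+e_i,\qquad|e_i|\le\eta\tau^2.\tag{3}$$
We write $\ell_{(k)}$ for the $k$-th largest of these numbers.

### A.1 Proof of Theorem 4.1

Fix $\varepsilon>0$, small in terms of $\gamma$ and $\delta$. Implied constants depend only on $\gamma$.

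**Initial noise.** Put $\alpha=\sqrt{2\log k}$. Split the bright points into at most $\lceil1/\varepsilon\rceil$ shells, within which norms differ by at most $\varepsilon$. For a shell of $s$ points, put $b=\sqrt{2\log s}$. With probability $1-o(1)$, the following hold.

1. All $|\xi_i|\le2A$, and $\xi_0\ge-\varepsilon A$. At least $k$ indices satisfy $\xi_j\ge-\varepsilon A$.
2. Throughout each shell, $\xi_i\le\|x_i\|b+\varepsilon A$.
3. Each shell with $s\ge2k$ contains $k$ points with $\xi_j\ge\|x_j\|\sqrt{b^2-\alpha^2}-\varepsilon A$.

The first two follow from Gaussian tail bounds, a union bound and Markov's inequality.

For the third, choose $2k$ disjoint groups of $\lfloor s/2k\rfloor$ points in the shell. The standard Gaussians $\xi_j/\|x_j\|$ have correlations at most $\eta/\gamma$. By the Sudakov–Fernique inequality, their maximum over a group has mean at least $\sqrt{1-\eta/\gamma}$ times the mean for independent Gaussians. That is $\sqrt{b^2-\alpha^2}-o(A)$. The maximum has variance at most one, so each group contains a suitable point with probability $1-o(1)$. By Markov's inequality, at least half of the groups do with probability $1-o(1)$.

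Fix a $g$ with these three properties.

**Bright points receive little weight.** We claim that for every bright $x_i$,
$$a_i\le2\varepsilon(A+\tau)\quad\Longrightarrow\quad\pi_i\le N^{-2\varepsilon}.\tag{4}$$
This is immediate from Lemma 3.1 if $i\notin\mathcal K$, so let $i\in\mathcal K$. In lower bounds on the other $\ell_j$, we use only $a_j\ge0$. By (3),
$$\ell_i-\ell_0\le\tau\xi_i-\tfrac12\gamma\tau^2+O\big(\varepsilon\tau(A+\tau)\big).$$
In particular,
$$\ell_i-\ell_0\le-\tfrac14\gamma\tau^2\le-128\log N\qquad\text{when }\tau\ge16A/\gamma.\tag{5}$$

If $\ell_i-\ell_0\le-\varepsilon A^2$, Lemma 3.1 gives $\pi_i\le L_i/L_0\le N^{-2\varepsilon}$. Otherwise $\tau<16A/\gamma$, and property 2 gives $\gamma\tau^2/2\le\tau b+O(\varepsilon A^2)$. Hence
$$\tau\le2b/\gamma+O(\sqrt\varepsilon A).$$

Suppose first that the shell of $x_i$ has $s\ge2k$. Properties 2 and 3 give
$$\ell_i-\ell_{(k)}\le\frac{2b}\gamma\Big(b-\sqrt{b^2-\alpha^2}\Big)+O(\sqrt\varepsilon A^2)\le\frac{2\alpha^2}\gamma+O(\sqrt\varepsilon A^2).\tag{6}$$

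Suppose instead that $s<2k$. Then $b\le\alpha+O(1)$, and property 1 gives $\ell_{(k)}\ge-\tau^2/2-O(\varepsilon A^2)$. Since $\|x_i\|^2\ge\gamma$,
$$\ell_i-\ell_{(k)}\le\tau\alpha+\tfrac12(1-\gamma)\tau^2+O(\varepsilon A^2)\le\frac{2\alpha^2}{\gamma^2}+O(\sqrt\varepsilon A^2).$$

In both cases Lemma 3.1 gives
$$\pi_i\le nk^{4/\gamma^2}N^{-1+O(\sqrt\varepsilon)}\le N^{-\delta/2}.$$
This proves (4).

**The weights do not accumulate.** Stop at the first $m$ for which some bright point has $a_i(m)>\varepsilon(A+\tau_m)$. Fix a bright $x_i$ and a scale $U=2^jA$ with $j\ge0$. Let $Y$ be the sum of the increments $\Delta_lW_i(l)$ made before stopping and having $\tau_{l+1}\le U$.

Each increment lies in $[0,hU]$. By (4), its conditional mean is at most $\Delta_lN^{-2\varepsilon}$. Put $\beta=2\varepsilon\log N/(hU)$. Convexity gives
$$e^{\beta y}\le1+N^{2\varepsilon}y/(hU)\qquad\text{for }0\le y\le hU.$$
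Therefore $\mathbb Ee^{\beta Y}\le e^{1/h}$. Since $h\to0$, for large $N$ we obtain
$$\mathbb P(Y>\varepsilon U/2)\le\exp\frac{1-\varepsilon^2\log N}{h}\le N^{-3}.$$

If we stop at $m$, take the least scale $U\ge\tau_m$. Then $A+\tau_m\ge U/2$, so $Y>\varepsilon U/2$ for some $i$. There are $O(N\log N)$ relevant pairs $(i,U)$, so the probability of stopping is $o(1)$.

If we never stop, (2) gives $|\langle z_M,x_i\rangle|\le\varepsilon+o(1)$ for all bright points, because $A/\tau_M\to0$. Since $\varepsilon$ was arbitrarily small, the first assertion follows.

**Capture.** Suppose that every point except $x_0$ is bright and $k\ge2$. Before stopping, and for $\tau\ge16A/\gamma$, (5) bounds $L_{(k)}/L_0$ and every $L_i/L_0$ with $i\ne0$ by $N^{-128}$. All $n$ draws then equal $x_0$ except with probability at most $N^{-126}$. Markov's inequality gives $a_0(M)/\tau_M\to1$ in probability. By (2),
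$$\|z_M-x_0\|\le t_{\min}\|g\|+2\big(1-a_0(M)/\tau_M\big)\to0.\qquad∎$$

### A.2 Proof of Theorem 4.2

**Part 1.** There is one shell, and $b=A+o(A)$. The first inequality in (6) becomes
$$\ell_i-\ell_{(k)}\le\Big(\tfrac4\gamma\big(1-\sqrt{1-\kappa}\big)+O(\sqrt\varepsilon)\Big)\log N.$$
The hypothesis and Lemma 3.1 give (4) for small $\varepsilon$. The rest of Appendix A.1 applies unchanged.

**Part 2.** The variables $\xi_1,\dots,\xi_{N-1}$ are independent standard Gaussians. Relabel them so that $\xi_1$ is largest. With probability arbitrarily close to one, for suitable constants $c,C>0$,
$$\xi_1=A+o(A),\quad\xi_0=o(A),\quad\min_{j\ge2}(\xi_1-\xi_j)\ge\frac cA,\quad\sum_{j\ge2}e^{-\frac32A(\xi_1-\xi_j)}\le C,\tag{7}$$
and the $(k-1)$-th largest value is at most $A\sqrt{1-\kappa}+o(A)$.

These are standard facts about Gaussian extremes. If $b_N$ is the upper $1/N$ quantile, the points $A(\xi_j-b_N)$ converge to a Poisson process of intensity $e^{-y}dy$. This locates the maximum and gives the gap. The sum is bounded by its first moment on $\{\xi_j\le b_N+O(1/A)\}$. The order statistic is bounded by Markov's inequality.

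Next, apply the maximal Azuma inequality on each scale $U=2^jA$, where $\sum\Delta_l^2\le hU^2$. Since $h\le(\log N)^{-4}$, with probability $1-o(1)$,
$$\Big|a_i(m)-\sum_{l<m}\Delta_l\pi_i(l)\Big|=O\big((A+\tau_m)/A^3\big)\quad\text{for all }i,m.\tag{8}$$
We argue deterministically from (7), (8) and the bound on the order statistic.

Choose $\varepsilon\in(0,1/8)$ with $4(1-2\varepsilon)(1-\sqrt{1-\kappa})>\gamma(1-\nu)$. Put
$$\tau'=2(1-2\varepsilon)A/\gamma\ge\tfrac32A,\qquad\tau''=2(1-\varepsilon)A/\gamma.$$
The gaps $G_j=(\ell_1-\ell_j)/\tau$ are
$$G_j=\xi_1-\xi_j+a_1-a_j\quad(j\ge2),\qquad G_0=\xi_1-\xi_0+a_1-(1-\gamma)a_0-\tfrac12\gamma\tau.$$
While all gaps are positive, Lemma 3.1 gives
$$\pi_j\le\pi_1e^{-\tau G_j}+n/N\qquad(j\ne1).\tag{9}$$

*The leader stays ahead until $\tau''$.* By induction on the step,
$$G_j\ge\xi_1-\xi_j-O(A^{-2})\ge\frac c{2A}\quad(j\ge2),\qquad a_0\le2,\qquad G_0\ge\frac{\varepsilon A}2.$$
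The first bound follows from (8) and (9). For the second, steps with $\tau\le1$ contribute at most $1+o(1)$, and later steps have $\pi_0\le e^{-\varepsilon A/2}+n/N$. The third then follows from the formula for $G_0$.

*The lead grows on $[\tau',\tau'']$.* Here (7) gives $\sum_jL_j/L_1=O(1)$. The bound on the order statistic and the choice of $\varepsilon$ give
$$\frac{NL_{(k)}}{nL_1}\le N^{1-\nu+o(1)}e^{-\tau'A(1-\sqrt{1-\kappa})}\to0.$$
By Lemma 3.1, $\pi_1$ is bounded below by a positive constant. By (9), so is $\pi_1-\pi_j$ for every $j\ge2$. Thus, for some $c_1>0$, at the last grid point before $\tau''$ we have
$$G_j\ge\xi_1-\xi_j+c_1A\quad(j\ge2),\qquad G_0\ge c_1A.$$

*The lead persists.* As long as these inequalities hold with $c_1/2$ in place of $c_1$, Lemma 3.1 gives $\pi_1=1-o(1)$ uniformly. Every gap then has drift at least $1/3$ per unit of $\tau$. The error $O(\tau/A^3)$ from (8) is smaller than the remaining margin $c_1A/2$ plus the accumulated drift. The inequalities therefore continue to hold.

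Hence $a_1(M)/\tau_M\to1$, and (2) gives $\|z_M-x_1\|\to0$. ∎

## B. Proof of Theorem 4.3

In this appendix, $\mu$ is the posterior mean under $p$. The velocity $(z-\mu)/t$ is locally Lipschitz for $t>0$, and its mean norm under the noised distribution is at most $\sqrt d$. Its flow therefore exists almost everywhere and transports the marginals (Ambrosio et al., 2008, Proposition 8.1.8). Its trajectories have finite expected length, so they converge to some $X\sim p$.

Fix a $z_0$ whose trajectory converges. Let $Q$ be a closed ball containing, with margin one, this trajectory and the set $\{p\ge p(X)/2\}$. All estimates below are uniform in $z\in Q$. We stop the sampler if it leaves $Q$, and the estimates show that this has vanishing probability. Constants $c,C$ may depend on $p$ and $Q$.

### B.1 Estimates for One Evaluation

Write $R_i=\|x_i-z\|$, and let $R_{(k)}$ be the $k$-th smallest distance. Put
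$$\rho_j=(\log^2j/j)^{1/d},\qquad r=\max\{(k/N)^{1/d},\rho_N\}.$$
With probability tending to one, the dataset has the following properties.

- We have $N^{-1}\sum_iR_i^2\le C$.
- The ball $B(z,\rho)$ contains between $cN\rho^d$ and $CN\rho^d$ points whenever $(\log N)^{3/2}\le N\rho^d\le N$. This follows from Chernoff's bound on a net.
- The empirical measure is within $N^{-c}$ of $p$ in Wasserstein-1 distance. Under a finite second moment, its expected distance is polynomially small (Fournier and Guillin, 2015, Theorem 1).

We assume these properties. Both $w_i$ and $q_i$ are nonincreasing in $R_i$. Jensen's inequality and Chebyshev's sum inequality therefore give
$$\mathbb E\|\hat\mu-z\|^j\le\sum_iq_iR_i^j\le\frac1N\sum_iR_i^j\le C\qquad(j=1,2).\tag{10}$$
If $k\ge\log^2N$, then $R_{(k)}\ge cr$, and at least $ck$ points lie within $R_{(k)}/2$ of $z$. Hence
$$NL_{(k)}/Z_q\le Cr^{-d}e^{-cr^2/t^2}.\tag{11}$$

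**Lemma B.1.** *For $t\le1/4$ and large $n$, we have $\mathbb E\|\hat\mu-z\|\le C\sqrt{t+\rho_n}$. If also $k\ge\log^2N$ and $t\le r^2$, then $\mathbb E\|\hat\mu-z\|\le C\sqrt{t+\rho_N}$.*

*Proof.* Let $\rho=t+\rho_n$. Let $s\ge cN\rho^d$ be the number of points in $B=B(z,\rho)$, and put $L^*=e^{-\rho^2/2t^2}$. Since $t\le\rho\le1/2$,
$$\frac1{sL^*}\sum_{R_i>\sqrt\rho}L_iR_i\le C\rho^{-d}e^{-1/(4\rho)}\le C\sqrt\rho.\tag{12}$$

We have $q(B)\ge s/N$. Except with probability $e^{-c\log^2n}$, at least $(n-1)q(B)/2$ of $n-1$ draws land in $B$. Each of these has weight at least $\min(1,L^*/L_{(k)})$. Also $q(B)\ge s\max(L^*,L_{(k)})/Z_q$. The total weight of the $n-1$ draws then satisfies
$$S\ge(n-1)sL^*/(2Z_q).$$
Using $\pi_i=nq_i\,\mathbb E[w_i/(w_i+S)]$ and $q_iw_i=L_i/Z_q$, we get
$$\pi_i\le\frac{4L_i}{sL^*}+nq_ie^{-c\log^2n}.$$
Now split $\sum_i\pi_iR_i$ at $R_i=\sqrt\rho$ and use (10) and (12). This proves the first bound.

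For the second, take $\rho=t+\rho_N$. Use (10) together with $q_i\le L_i/(sL^*)+L_{(k)}/Z_q$. The first term is handled by (12). By (11) and $t\le r^2$, the second contributes at most $Ct^{-d/2}e^{-c/t}\le C\sqrt t$. ∎

**Lemma B.2.** *Suppose $n\to\infty$, $n=r^{-o(1)}$ and $t\le e^{-\log^2n}$. Let $\theta=(1-q(\mathcal K))^n$. Then*
$$\mathbb E[\hat\mu-z]=\theta\,n^{-2/d}\big(v(z)+o(1)\big)+O\big(n^2(t+r)^c\big),\qquad\mathbb E\|\hat\mu-z\|^2\le Cn^{-2/d}.$$

*Proof.* Here $r\to0$ and $R_{(k)}\le Cr$. The weights have the form $e^{-E_i}$ with $E_i=(R_i^2-R_{(k)}^2)_+/2t^2$. The entropy of $n$ normalized weights is at most $\log n$, so the weighted mean of the drawn $E_i$ is at most their minimum plus $\log n$. If $R$ is the distance of the nearest draw, this gives
$$\|\hat\mu-z\|^2\le\max(R,R_{(k)})^2+2t^2\log n.\tag{13}$$
The ball counts and (10) give $\mathbb ER^2\le Cn^{-2/d}$, which proves the second assertion.

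If some draw lies in $\mathcal K$, then (13) bounds $\|\hat\mu-z\|$ by the stated error term. Otherwise, which happens with probability $\theta$, the draws are i.i.d. uniform outside $\mathcal K$. Their law is within $N^{-c}+Ck/N\le r^{c'}$ of $p$ in Wasserstein-1 distance, for some $c'>0$.

Couple these draws optimally to i.i.d. points $X_1,\dots,X_n\sim p$, and let $Y$ be the $X_j$ nearest to $z$. Put $u=(t+r^{c'})^{1/2}$. Except with probability $Cn^2u^c$, the following hold:

- every draw is within $u/4$ of its partner;
- every distance $\|X_j-z\|$ is at most $1/u$;
- any two of these distances differ by at least $u$.

The last statement holds because an annulus of width $2u$ has $p$-mass at most $CuB^{d-1}+C/B^2$ for every $B\ge1$.

On this event, every draw except the partner of $Y$ has normalized weight at most $e^{-u^2/8t^2}\le e^{-1/(8u^2)}$. Hence $\|\hat\mu-Y\|\le Cnu$. The complement contributes $O(n^2u^{c/2})$ by Cauchy–Schwarz.

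It remains to compute $\mathbb E[Y-z]$. Let $R'=\|Y-z\|$. Given $R'$, the point $Y$ has density proportional to $p$ on the sphere of radius $R'$ about $z$. For $R'\le1$, Taylor expansion gives
$$\mathbb E[Y-z\mid R']=\frac{R'^2}d\nabla\log p(z)+O(R'^3).$$
From $\mathbb P(R'>\rho)=(1-\int_{B(z,\rho)}p)^n$ we obtain
$$\mathbb ER'^2=\big(\Gamma(1+2/d)+o(1)\big)\big(n\omega_dp(z)\big)^{-2/d}.$$
The cubic term contributes $O(n^{-3/d})$, and the event $R'>1$ contributes an exponentially small amount. Thus $\mathbb E[Y-z]=n^{-2/d}(v(z)+o(1))$. ∎

### B.2 The Trajectory

Fix a small $\varepsilon>0$ and put $t_a=e^{-\log^2n}$. We divide the steps into four phases according to $t_m$. Over any range of $t$ with logarithmic length $\mathcal L$, we have $\sum h_m=(1+O(h))\mathcal L+O(h)$.

**Phase 1: $t\ge\varepsilon$.** Rescale the importance weights to $L_i/(Nq_i)$. These are at most one, because $Z_q\le N$. The averaged numerator and denominator of $\hat\mu-z$ then have variance $O(1/n)$. Their means are $N^{-1}\sum_iL_i(x_i-z)$ and $N^{-1}\sum_iL_i$.

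By the uniform law of large numbers, these means converge to their values under $p$, uniformly on $Q\times[\varepsilon,T]$. The limiting denominator is bounded below. Together with (10), this gives $\mathbb E\|\hat\mu-\mu\|\to0$ uniformly. By Grönwall's inequality, the sampler follows the exact trajectory up to $o(1)$ in probability.

**Phase 2: $t_a\le t<\varepsilon$.** By Lemma B.1, the expected path length is at most
$$C\sqrt\varepsilon+C\sqrt{\rho_n}\log^2n=C\sqrt\varepsilon+o(1).$$
Letting $N\to\infty$ and then $\varepsilon\to0$, the position at the end of this phase converges to $X$ in probability.

**Phase 3: $r^2\le t<t_a$.** For $k=1$, extend this phase to all $t<t_a$. If the phase is empty, then $\log(1/t_*)=O(\log^2n)$, so $\Lambda\to0$.

Otherwise $n=r^{-o(1)}$. The logarithmic length of the phase is $O(\log(1/r))$ and is at most $2\log(1/t_*)$. For $k=1$, these facts use $\log(1/t_{\min})=O(\log N)$.

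Lemma B.2 therefore applies. Its additive errors sum to
$$O\big(n^2(t_a^c+r^c\log(1/r))\big)=o(1).$$
The martingale part of the path has total variance $O(h\Lambda)+o(1)=o(1)$. By Doob's inequality, in probability and uniformly over $m\le m'$ in this phase,
$$z_{m'}-z_m=\sum_{l=m}^{m'-1}\sigma_l\big(v(z_l)+o(1)\big)+o(1),\qquad\sigma_l=n^{-2/d}h_l\theta_l.\tag{14}$$

We next compute the total time $\sum_l\sigma_l$. For $k=1$ we have $\theta_l=(1-1/N)^n=1-o(1)$ throughout. For $k\ge\log^2N$ there are three ranges.

- If $t\ge r$, then $L_{(k)}\ge c$. Hence $q(\mathcal K)\le Ck/N$ and $\theta\ge1-Cnr^d=1-o(1)$.
- The range $r/\log(1/r)\le t<r$ has logarithmic length $\log\log(1/r)=o(\log(1/r))$.
- Below this range, (11) gives $\sum h_l\theta_l=o(1)$.

The last two ranges occur only if $t_*=r$. In every case,
$$\sum_l\sigma_l=(1+o(1))\Lambda+o(1).$$

The field $v$ is Lipschitz on $Q$, and $\Phi$ preserves $\{p\ge p(X)/2\}$ in forward time. By (14) and Grönwall's inequality, the sampler follows $\Phi$ up to $o(1)$, uniformly over all stretches that start in this set and have bounded $\sum\sigma_l$. If $\Lambda\to\lambda<\infty$, the phase therefore ends at $\Phi_\lambda(X)+o(1)$.

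Now assume the hypotheses of part 2. On the compact set $\{p\ge p(X)/2\}$, the flow increases $p$ at a rate bounded below outside any neighbourhood of its unique maximizer $x^\star$. For each small $\delta>0$ there is thus an $s_0$ such that $\Phi_s$ maps this set into $B(x^\star,\delta)$ for all $s\ge s_0$.

Divide the phase into stretches with $\sum\sigma_l\in[s_0,3s_0]$. By induction, each ends in $B(x^\star,2\delta)$, which lies inside the set. The phase therefore ends at $x^\star+o(1)$.

**Phase 4: $t<\min(t_a,r^2)$, for $k\ge\log^2N$.** By the second bound of Lemma B.1, the expected path length is
$$O\big(\sqrt{t_a}+\sqrt{\rho_N}\log N\big)=o(1).$$
This phase does not change the limit. ∎

## C. Extension to Heun's Method

Let $\hat\mu$ be the evaluation at $(z_m,t_m)$, and let $\tilde z_m$ be the Euler step (1). Let $\hat\mu'$ be a fresh evaluation at $(\tilde z_m,t_{m+1})$. With $\beta_m=1/(2(1-h_m))$, Heun's step has the two equivalent forms
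$$z_{m+1}=(1-h_m)z_m+h_m\big((1-\beta_m)\hat\mu+\beta_m\hat\mu'\big),\tag{15}$$
$$z_{m+1}-z_m=\tfrac12h_m(\hat\mu-z_m)+\beta_mh_m(\hat\mu'-\tilde z_m).\tag{16}$$

**Theorems 4.1 and 4.2.** For $h\le1/2$, (15) shows that (2) holds with $W_i$ replaced by a convex combination of the weights from the two evaluations. The predictor $\tilde z_m$ also has the form (2), with coefficients within $h\tau_{m+1}$ of $a_i(m)$.

The factor two in (4) absorbs this difference in Appendix A.1. In Appendix A.2 it is smaller than the error allowed in (8). The bounds on $\pi_i$ and $\pi_1-\pi_j$ that drive those proofs therefore hold for each evaluation, and hence for their combination.

**Theorem 4.3.** Count the two terms of (16) as separate increments. Their step sizes sum to $h_m(1+O(h))$. Stop also if a predictor leaves $Q$.

The predictor differs from $z_m$ by twice the first increment. In Phases 1 and 3, the expected sum of squared increments tends to zero, so $\max_m\|\tilde z_m-z_m\|\to0$ in probability. Evaluating $\mu$ or $v$ at the predictor thus changes only the $o(1)$ terms. In Phases 2 and 4, the path length bounds apply to both increments and also control the predictors. The conclusions of Appendix B follow unchanged. ∎
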